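\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{R\'enyi Entropy Concavity and Costa's Inequality for Nonlocal Heat Flows under Nonnegative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be the Witten Laplacian of a smooth, complete weighted manifold with nonnegative Bakry--\'Emery Ricci curvature. We prove that the R\'enyi entropy of order $\alpha\in(1,2]$ is concave along every flow obtained from $e^{tL}$ by subordination, including the fractional heat flows $e^{-t(-L)^{\gamma}}$, $0<\gamma<1$. We then extend Costa's entropy power inequality to the fractional flows. Under the curvature-dimension condition $CD(0,m)$, and for data with finite Shannon entropy $h$ and a finite logarithmic moment, $\exp(\beta_\gamma h/(m+24))$ is concave in time, where $\beta_\gamma=2\Gamma(2\gamma)/\Gamma(\gamma)^2$. The constant $\beta_\gamma$ is asymptotically optimal in high dimension, already on Euclidean space, and it is smaller than the value $2\gamma$ suggested by scaling. Finally, symmetry can replace curvature: R\'enyi concavity for $\alpha\in(1,2]$ holds for the heat kernel of every Riemannian symmetric space, whereas $1$ and $2$ are the only orders in $(0,\infty)$ for which it holds for all finitely supported symmetric random walks on groups.
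\end{abstract}

\section{Introduction}

Costa's theorem \cite{costa} says that the entropy power of $X+\sqrt t\,Z$ is concave in $t$ when $Z$ is Gaussian. Its extensions to manifolds and to other entropies are usually proved by differentiating twice and completing a square with Bochner's formula. That computation needs the chain rule, which fails for processes with jumps. This paper develops arguments that compare entropies at finitely many times, and uses them to prove concavity theorems for nonlocal flows.

\subsection{Geometric setting and subordinated flows}

Throughout, $M$ is a complete connected $n$-dimensional Riemannian manifold without boundary, $\phi\in C^\infty(M)$, and
\[
d\mu=e^{-\phi}d\mathrm{vol},\qquad L=\Delta-\nabla\phi\cdot\nabla .
\]
The Bakry--\'Emery tensors are
\[
Ric(L)=Ric+\nabla^2\phi,\qquad
Ric_{m,n}(L)=Ric(L)-\frac{\nabla\phi\otimes\nabla\phi}{m-n},
\]
where $n\le m<\infty$, and $m=n$ is allowed only for constant $\phi$. The condition $CD(0,m)$ means $Ric_{m,n}(L)\ge0$. The heat semigroup $P_s=e^{sL}$ is symmetric with respect to $\mu$, and $P_s1=1$ when $Ric(L)\ge0$.

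For a probability measure $\eta$ on $[0,\infty)$, put
\[
P_\eta=\int_{[0,\infty)}P_s\,\eta(ds).
\]
This operator runs the heat flow for a random time. A subordinator $(\tau_t)_{t\ge0}$, that is, a nondecreasing L\'evy process started at $0$, defines the semigroup $T_t=\E P_{\tau_t}$. The $\gamma$-stable subordinator, $0<\gamma<1$, is given by $\E e^{-\xi\tau_t}=e^{-t\xi^\gamma}$. It yields the fractional heat flow $T_t=e^{-t(-L)^\gamma}$.

The R\'enyi and Shannon entropies of a probability density $f$ are
\[
h_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha d\mu,
\qquad h(f)=h_1(f)=-\int f\log f\,d\mu .
\]

\subsection{Entropy concavity and related literature}

Li and Li \cite{lili} extended Costa's theorem to manifolds under $CD(0,m)$. On the line, Wu, Yu and Guo \cite{wyg} proved that $h_\alpha$ is concave along the heat flow for $0<\alpha\le3$. Sun \cite{sun} proved concavity of the Tsallis entropy on $\R^n$ for $1\le\alpha\le3$. Our starting point is the work of Wu and Yu \cite{wy}. Under $Ric(L)\ge0$, together with bounded geometry or integrability hypotheses, they prove that $h_\alpha$ is concave along the heat flow for $1\le\alpha\le2$. Under $CD(0,m)$ they obtain concavity of $e^{\beta h_\alpha/m}$ for $0<\beta\le2(2-\alpha)$. They also point out that order two needs no curvature, and ask which conclusions depend on the geometry.

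Less is known in the presence of jumps. Shannon entropy is concave along random walks on groups by a theorem of Kaimanovich and Vershik \cite{kv}, and along L\'evy processes on $\R^n$ by data processing \cite{madiman}. These proofs use submodularity of entropy, which R\'enyi entropies lack \cite{lmw}. Asymptotic R\'enyi entropies of random walks are studied in \cite{gpt}. For stable noise, de Bruijn identities and Fisher information inequalities appear in \cite{johnson,toscani,fahs}. A Li--Yau inequality for the fractional heat equation was proved by Weber and Zacher \cite{wz}. However, the fractional Laplacian satisfies no Bakry--\'Emery condition of finite dimension \cite{swz}, so the usual route to Costa's theorem is closed. We know of no earlier concavity theorem for entropy power along the fractional heat flows, even on $\R^n$.

\subsection{Contributions and the role of curvature}

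Our R\'enyi theorem is a three-term inequality for one step of $P_\eta$. It follows from a Minkowski inequality that exchanges a linear average with an $L^q$ average. For the heat semigroup this exchange is a consequence of $Ric(L)\ge0$, and on compact manifolds it is equivalent to that condition. On a group it holds because left and right translations commute. The same argument therefore covers hyperbolic heat kernels.

For entropy power we split the entropy production of the fractional flow into two parts. The first is the entropy gained when the random time is known. A majorization argument compares it with the Gaussian case and produces the constant $\beta_\gamma$. The second is the information that the position carries about the random time. It obeys a differential inequality that involves neither curvature nor dimension.

\subsection{Notation}

A density is always a probability density. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $D(\cdot\|\cdot)$ for relative entropy. The Riemannian distance is $d$, and $o\in M$ is a fixed point. On a group, $\mu$ is a Haar measure. The entropy of a random variable is that of its density. Set
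\[
\cD=\Big\{\text{densities } f:\ \int_M f\big(|\log f|+\log(1+d(o,\cdot))\big)d\mu<\infty\Big\},
\qquad
\beta_\gamma=\frac{2\Gamma(2\gamma)}{\Gamma(\gamma)^2}.
\]

\subsection{Main results}

\subsubsection{Concavity of R\'enyi entropy}
The first theorem allows an arbitrary random time.

\begin{thm}\label{thm:renyi}
Assume $Ric(L)\ge0$. Let $1<\alpha\le2$, and let $f\in L^\alpha(\mu)$ be a density. For every probability measure $\eta$ on $[0,\infty)$,
\begin{equation}\label{eq:three}
h_\alpha(f)+h_\alpha(P_\eta^2f)\le2h_\alpha(P_\eta f).
\end{equation}
Consequently, for every subordinator, $t\mapsto h_\alpha(T_tf)$ is concave on $[0,\infty)$.
\end{thm}

Letting $\alpha\downarrow1$ gives \eqref{eq:three} for Shannon entropy whenever $f\in L^p$ for some $p>1$. The choice $\tau_t=t$ gives the R\'enyi concavity of \cite{wy} for smooth weights, with no bounded geometry and no assumptions on derivatives of the solution. For each $\alpha\in(0,1)\cup(2,\infty)$, inequality \eqref{eq:three} fails on a weighted line; see Remark~\ref{rem:ou}.

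\subsubsection{Concavity of entropy power}
The next two theorems concern Shannon entropy and the flow $T_t=e^{-t(-L)^\gamma}$, $0<\gamma<1$.

\begin{thm}\label{thm:costa}
Assume $Ric_{m,n}(L)\ge0$. For every $f\in\cD$, the function
\[
t\longmapsto\exp\Big(\frac{\beta_\gamma}{m+24}\,h(T_tf)\Big)
\]
is concave on $[0,\infty)$.
\end{thm}

In particular, let $X$ be a random vector in $\R^n$ with density in $\cD$. Let $Z$ be independent of $X$ with characteristic function $e^{-|\xi|^{2\gamma}}$, and put $b=\beta_\gamma/(n+24)$. Then
\[
e^{b\,h(X+t^{1/(2\gamma)}Z)}\ge(1-t)e^{b\,h(X)}+t\,e^{b\,h(X+Z)},\qquad0\le t\le1 .
\]

\begin{thm}\label{thm:sharp}
Let $b_n(\gamma)$ be the supremum of all $b>0$ such that, on $\R^n$ with $L=\Delta$, the function $e^{b\,h(T_tf)}$ is concave in $t$ for every $f\in\cD$. Then
\[
\lim_{n\to\infty}n\,b_n(\gamma)=\beta_\gamma .
\]
\end{thm}

Note that $\beta_1=2$ is Costa's constant, and that $\beta_{1/2}=2/\pi$ for Cauchy noise. The exponent $2\gamma/n$ makes the entropy power of the fundamental solution linear in time, so it is the natural first guess. It fails in high dimension, because $\beta_\gamma=\gamma\,\Gamma(1+2\gamma)/\Gamma(1+\gamma)^2<2\gamma$ for $\gamma<1$. We do not determine $b_n(\gamma)$ for fixed $n$, and the number $24$ is not claimed to be optimal. We also do not treat R\'enyi entropy powers along fractional flows.

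\subsubsection{Symmetry in place of curvature}
Let $G$ be a second countable, unimodular, locally compact group and $K$ a compact subgroup. Recall that $(G,K)$ is a Gelfand pair if convolution of $K$-bi-invariant finite measures is commutative \cite{wolf}.

\begin{thm}\label{thm:group}
Let $1<\alpha\le2$, let $f\in L^\alpha(G)$ be a density, and let $\vartheta$ be a probability measure on $G$. Suppose that either
\begin{enumerate}
\item[(a)] $\vartheta$ is invariant under conjugation, or
\item[(b)] $(G,K)$ is a Gelfand pair, and $f$ and $\vartheta$ are $K$-bi-invariant.
\end{enumerate}
Then $h_\alpha(f)+h_\alpha(\vartheta*\vartheta*f)\le2h_\alpha(\vartheta*f)$.
\end{thm}

Case (a) includes arbitrary noise on an abelian group. Case (b) has the following consequence, which includes hyperbolic spaces.

\begin{cor}\label{cor:sym}
On every Riemannian symmetric space, the R\'enyi entropy of the heat kernel $p_t(o,\cdot)$ of $\Delta$ is concave in $t>0$ for $1<\alpha\le2$.
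\end{cor}

The group structure alone is not enough.

\begin{thm}\label{thm:only}
Let $0<\alpha<\infty$. The sequence $k\mapsto h_\alpha(\vartheta^{*k})$ is concave for every finitely supported symmetric probability measure $\vartheta$ on every countable group if and only if $\alpha\in\{1,2\}$.
\end{thm}

\subsection{Organization of the proofs}

Section~\ref{sec:aux} contains the three-term criterion and the Minkowski inequality. Section~\ref{sec:renyi} proves Theorem~\ref{thm:renyi}. Section~\ref{sec:power} proves Theorems~\ref{thm:costa} and~\ref{thm:sharp}, and Section~\ref{sec:group} treats groups. The appendix derives the form of Costa's theorem for the ordinary heat flow that we need for heavy-tailed data.

\section{Auxiliary inequalities for the concavity proofs}\label{sec:aux}

\subsection{A three-term criterion}

Let $T,S$ be Markov kernels on a $\sigma$-finite measure space. Assume that they have Markov adjoints $T^*,S^*$, so that $\int g\,Tf\,d\mu=\int f\,T^*g\,d\mu$ for $f,g\ge0$, and likewise for $S$. We use the convention $f^0=1$.

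\begin{lem}\label{lem:criterion}
Let $\alpha=1+r$ with $0<r\le1$. Suppose that, for all densities $f,g$,
\begin{equation}\label{eq:exchange}
T\big(f^{1-r}S^*(g^r)\big)\le(Tf)^{1-r}S^*\big((Tg)^r\big)\quad\text{a.e.}
\end{equation}
Let $\mathcal C$ be a class of nonnegative functions, stable under $T$ and under positive powers, on which $T=S$ and $T^*=S^*$. Then every density $f\in\mathcal C\cap L^\alpha$ satisfies
\[
\|Tf\|_\alpha^2\le\|f\|_\alpha\|T^2f\|_\alpha,
\quad\text{that is,}\quad h_\alpha(f)+h_\alpha(T^2f)\le2h_\alpha(Tf).
\]
\end{lem}

\begin{IEEEproof}
Put $F=Tf$, $U=TF=SF$ and $w=T^*(F^r)=S^*(F^r)$. By the Cauchy--Schwarz inequality,
\[
\Big(\int F^\alpha d\mu\Big)^2=\Big(\int fw\,d\mu\Big)^2
\le\int f^\alpha d\mu\int f^{1-r}w^2d\mu .
\]
Write one factor $w$ as $T^*(F^r)$ and the other as $S^*(F^r)$. Then \eqref{eq:exchange} with $g=F$ gives
\[
\int f^{1-r}w^2d\mu=\int F^r\,T\big(f^{1-r}S^*(F^r)\big)d\mu
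\le\int F\,S^*(U^r)\,d\mu=\int U^\alpha d\mu .
\]
The two displays prove the lemma.
\end{IEEEproof}

\subsection{A Minkowski inequality for the heat semigroup}

We use two standard consequences of $Ric(L)\ge0$; see \cite{bgl,wang}. The $L$-diffusion does not explode, and
\begin{equation}\label{eq:grad}
|\nabla P_tg|\le P_t|\nabla g|
\end{equation}
for bounded smooth $g$ with bounded gradient. The next proposition is an analogue, for power means, of the commutation of $P_t$ with the Hopf--Lax semigroup \cite{bgl2} and with its entropic counterpart \cite{glr}. Its proof is a semigroup interpolation of the same kind.

\begin{prop}\label{prop:mink}
If $Ric(L)\ge0$, then for all $1\le q<\infty$, $s,t\ge0$ and measurable $g\ge0$,
\begin{equation}\label{eq:mink}
\big(P_t[(P_sg)^q]\big)^{1/q}\le P_s\big[(P_t[g^q])^{1/q}\big].
\end{equation}
Conversely, if $M$ is compact and \eqref{eq:mink} holds for one $q>1$ and all $s,t,g$, then $Ric(L)\ge0$.
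\end{prop}

\begin{IEEEproof}
There is equality if $q=1$ or $st=0$, so exclude these cases and fix $t$. First take $g=c+g_0$, with $c>0$ and $0\le g_0\in C_0^\infty(M)$. Set
\[
g_s=P_sg,\qquad W(s,\cdot)=P_t(g_s^q),\qquad v=W^{1/q}.
\]
We have $c\le g_s\le\max g$, and both $|\nabla g_s|$ and $Lg_s=P_sLg$ are bounded. Hence $g_s^q$, $\partial_sg_s^q$ and $L(g_s^q)$ are bounded. Dynkin's formula gives $LW=P_tL(g_s^q)$, and interior regularity shows that $W$ is $C^1$ in $s$ and $C^2$ in space. Therefore
\[
(\partial_s-L)W=-q(q-1)P_t\big(g_s^{q-2}|\nabla g_s|^2\big),
\]
and the chain rule yields
\begin{equation}\label{eq:sub}
(\partial_s-L)v=(q-1)W^{\frac1q-1}
\Big(\frac{|\nabla W|^2}{q^2W}-P_t\big(g_s^{q-2}|\nabla g_s|^2\big)\Big).
\end{equation}
By \eqref{eq:grad} and the Cauchy--Schwarz inequality,
\[
|\nabla W|^2\le q^2\big(P_t(g_s^{q-1}|\nabla g_s|)\big)^2
\le q^2W\,P_t\big(g_s^{q-2}|\nabla g_s|^2\big).
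\]
Thus $(\partial_s-L)v\le0$. If $(X_a)$ is the $L$-diffusion, It\^o's formula shows that $v(s-a,X_a)$, $0\le a\le s$, is a bounded local submartingale. Hence $v(s,\cdot)\le P_s[v(0,\cdot)]$, which is \eqref{eq:mink}.

Every bounded measurable $g\ge0$ is an a.e.\ limit of a uniformly bounded sequence of functions $c+g_0$. Since heat kernels are absolutely continuous, dominated convergence extends \eqref{eq:mink} to such $g$. Monotone convergence gives the general case.

For the converse, differentiate \eqref{eq:mink} at $s=0$, where it is an equality. This shows that \eqref{eq:sub} is nonpositive at $s=0$ for all smooth $g>0$. Take $g=1+\varepsilon k$ and let $\varepsilon\to0$ to get $|\nabla P_tk|^2\le P_t|\nabla k|^2$ for all smooth $k$ and all $t$. This gradient bound is equivalent to $Ric(L)\ge0$ \cite{bgl,wang}.
\end{IEEEproof}

\section{Proof of the R\'enyi entropy concavity theorem}\label{sec:renyi}

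\begin{IEEEproof}[Proof of Theorem~\ref{thm:renyi}]
Let $r=\alpha-1$ and $T=P_\eta$, so that $T^*=T$. H\"older's inequality and Proposition~\ref{prop:mink} with $q=1/r$ give
\[
P_t\big(f^{1-r}P_s(g^r)\big)
\le(P_tf)^{1-r}\big(P_t[(P_s(g^r))^{1/r}]\big)^r
\le(P_tf)^{1-r}P_s\big((P_tg)^r\big).
\]
For $x,y\in M$, another application of H\"older's inequality gives
\[
\int(P_tf(x))^{1-r}(P_tg(y))^r\,\eta(dt)\le(Tf(x))^{1-r}(Tg(y))^r .
\]
Integrate the first display against $\eta(dt)\eta(ds)$, and use the second with $y$ distributed according to $P_s(x,dy)$. The result is \eqref{eq:exchange} with $S=T$. Lemma~\ref{lem:criterion} proves \eqref{eq:three}.

For a subordinator, apply \eqref{eq:three} to $T_tf$, with $\eta$ the law of $\tau_\delta$. This shows that $t\mapsto h_\alpha(T_tf)$ is midpoint concave. It is finite and nondecreasing because $T_t$ contracts $L^\alpha$. Hence it is concave.
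\end{IEEEproof}

\begin{rem}\label{rem:ou}
Let $M=\R$ and let $\mu$ be the standard Gaussian measure, so that $Ric(L)=1$. If $f\mu=\mathcal N(a,\sigma^2)$, then $(P_tf)\mu=\mathcal N(ae^{-t},1+(\sigma^2-1)e^{-2t})$. Put $c=(1-\alpha)(\sigma^2-1)$. For $c>-1$, a Gaussian integration gives
\[
h_\alpha(P_tf)=-\frac{\alpha a^2}{2(e^{2t}+c)}+R(t),
\]
with $R$ smooth and independent of $a$. If $0<\alpha<1$ or $\alpha>2$, we can choose $\sigma>0$ so that $c>1$. The second derivative at $t=0$ is then $2\alpha a^2(c-1)/(1+c)^3+R''(0)$, which is positive for large $a$. So \eqref{eq:three} fails for these orders.
\end{rem}

\section{Proofs of the entropy-power concavity theorems}\label{sec:power}

In this section $Ric_{m,n}(L)\ge0$, and $(\tau_t)$ is the $\gamma$-stable subordinator. Its L\'evy measure and the tail of that measure are
\[
\nu(ds)=\frac{\gamma\,s^{-1-\gamma}}{\Gamma(1-\gamma)}\,ds,
\qquad\bar\nu(s)=\frac{s^{-\gamma}}{\Gamma(1-\gamma)} .
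\]
The variable $\tau_\varepsilon$ has the law of $\varepsilon^{1/\gamma}\tau_1$, and $\mathbb P(\tau_1>s)\sim\bar\nu(s)$ as $s\to\infty$ \cite{sato}. Hence, for some constant $c_\gamma$,
\begin{equation}\label{eq:tail}
\varepsilon^{-1}\mathbb P(\tau_\varepsilon>s)\le c_\gamma\bar\nu(s),
\qquad\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb P(\tau_\varepsilon>s)=\bar\nu(s).
\end{equation}
Curvature enters only through the following lemma, which is proved in the appendix. Part (b) is Costa's theorem for the ordinary heat flow.

\begin{lem}\label{lem:heat}
Let $f\in\cD$.
\begin{enumerate}
\item[(a)] If $\int\log(1+a)\,\eta(da)<\infty$, then $P_\eta f\in\cD$ and
\begin{equation}\label{eq:comp}
h(P_\eta f)=\int h(P_af)\,\eta(da)+\int D(P_af\|P_\eta f)\,\eta(da),
\end{equation}
with all terms finite.
\item[(b)] The function $H(s)=h(P_sf)$ is nondecreasing and concave on $[0,\infty)$. Its right derivative $I$ satisfies
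\begin{equation}\label{eq:riccati}
I(s+a)\le\Phi_a(I(s))\quad(s,a>0),\qquad\Phi_a(x):=\frac{x}{1+2ax/m}.
\end{equation}
\end{enumerate}
\end{lem}

\subsection{Splitting the entropy production}

For $u\in\cD$ and $\varepsilon>0$, identity \eqref{eq:comp} gives
\[
h(T_\varepsilon u)-h(u)=A_\varepsilon(u)+B_\varepsilon(u),
\]
where
\[
A_\varepsilon(u)=\E\,h(P_{\tau_\varepsilon}u)-h(u)\ge0,\qquad
B_\varepsilon(u)=\E\,D(P_{\tau_\varepsilon}u\|T_\varepsilon u)\ge0 .
\]
Define
\[
A(u)=\int_0^\infty\big(h(P_su)-h(u)\big)\nu(ds),\qquad
B(u)=\limsup_{\varepsilon\downarrow0}\frac{B_\varepsilon(u)}\varepsilon .
\]
The functionals $B_\varepsilon$ and $B$ make sense for every density. They are convex, by joint convexity of relative entropy. They do not increase when $u$ is replaced by any $P_\eta u$, by data processing, since $P_\eta$ commutes with every $P_s$.

Next apply \eqref{eq:comp} to $P_su$ and to $u$, with $\eta$ the law of $\tau_\delta$, and subtract. Data processing for $P_s$ gives
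\begin{equation}\label{eq:jensen}
h(P_sT_\delta u)-h(T_\delta u)
\le\E\big[h(P_{s+\tau_\delta}u)-h(P_{\tau_\delta}u)\big].
\end{equation}
By Lemma~\ref{lem:heat}(b), the right side is at most $h(P_su)-h(u)$. Thus $A_\varepsilon(T_\delta u)\le A_\varepsilon(u)$ and $A(T_\delta u)\le A(u)$.

\begin{lem}\label{lem:split}
For $f\in\cD$, the function $F(t)=h(T_tf)$ is nondecreasing and concave. For $t>0$ and $u=T_tf$, its right derivative is
\[
F'_+(t)=A(u)+B(u)<\infty .
\]
\end{lem}

\begin{IEEEproof}
The increment $F(t+\varepsilon)-F(t)=(A_\varepsilon+B_\varepsilon)(T_tf)$ is nonnegative and nonincreasing in $t$. So $F$ is nondecreasing and concave, and $F'_+(t)<\infty$ for $t>0$. In particular $A_\varepsilon(u)=O(\varepsilon)$. Let $H$ and $I$ be associated with $u$ as in Lemma~\ref{lem:heat}. Since $\tau_\varepsilon>0$ almost surely,
\[
A_\varepsilon(u)=H(0+)-H(0)+\int_0^\infty I(s)\,\mathbb P(\tau_\varepsilon>s)\,ds .
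\]
It follows that $H(0+)=H(0)$, and hence $A(u)=\int I\bar\nu\,ds$. This integral is finite by Fatou's lemma and \eqref{eq:tail}. Dominated convergence now gives $A_\varepsilon(u)/\varepsilon\to A(u)$, and the formula follows.
\end{IEEEproof}

\subsection{Gaussian comparison for the first part}

\begin{prop}\label{prop:A}
If $u\in\cD$ and $A(u)<\infty$, then
\[
\liminf_{\delta\downarrow0}\frac{A(u)-A(T_\delta u)}\delta\ge\frac{\beta_\gamma}m\,A(u)^2 .
\]
\end{prop}

\begin{IEEEproof}
We may assume $A(u)>0$. Let $H$ and $I$ be associated with $u$. Since $\nu$ has infinite mass and $A(u)<\infty$, the function $H$ is continuous at $0$. Therefore
\[
A(P_au)=\int_0^\infty I(a+s)\bar\nu(s)\,ds\qquad(a\ge0).
\]
For $v>0$ put $I_*(s)=m/(2(v+s))$. This function satisfies \eqref{eq:riccati} with equality, and the beta integral gives
\[
\int_0^\infty I_*(a+s)\bar\nu(s)\,ds=\frac m2\Gamma(\gamma)(v+a)^{-\gamma}.
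\]
Choose $v$ so that $A(u)=\frac m2\Gamma(\gamma)v^{-\gamma}$. Then $\int(I-I_*)\bar\nu\,ds=0$.

Each $\Phi_a$ is increasing. So by \eqref{eq:riccati}, once $I\le I_*$ holds at some time, it holds at all later times. Hence there is $s_0\in[0,\infty]$ with $I\ge I_*$ on $(0,s_0)$ and $I\le I_*$ on $(s_0,\infty)$.

Fix $a>0$. The function $c(s)=\Phi_a'(I_*(s))$ is nondecreasing and extends continuously to $[0,\infty]$. By concavity of $\Phi_a$,
\[
\int\big(\Phi_a(I)-\Phi_a(I_*)\big)\bar\nu\,ds
\le\int c\,(I-I_*)\bar\nu\,ds
=\int\big(c-c(s_0)\big)(I-I_*)\bar\nu\,ds\le0 .
\]
Together with \eqref{eq:riccati}, this gives
\[
A(P_au)\le\frac m2\Gamma(\gamma)(v+a)^{-\gamma}
=\frac m2\int_0^\infty\xi^{\gamma-1}e^{-\xi(v+a)}d\xi .
\]
Integrating \eqref{eq:jensen} against $\nu(ds)$ shows that $A(T_\delta u)\le\E A(P_{\tau_\delta}u)$. Hence
\[
A(T_\delta u)\le\frac m2\int_0^\infty\xi^{\gamma-1}e^{-\xi v-\delta\xi^\gamma}d\xi
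=A(u)-\delta\,\frac m2\Gamma(2\gamma)v^{-2\gamma}+O(\delta^2).
\]
Finally, $\frac m2\Gamma(2\gamma)v^{-2\gamma}=\beta_\gamma A(u)^2/m$.
\end{IEEEproof}

\subsection{A dimension-free estimate for the second part}

The idea is to single out jumps of the subordinator after which $B$ is bounded, whatever the density was before. Set
\[
C_\gamma=\frac{(1+2\gamma)\Gamma(2\gamma)\Gamma(2-\gamma)}{\Gamma(1+\gamma)} .
\]

\begin{prop}\label{prop:B}
If $u$ is a density with $B(u)<\infty$, then
\[
\liminf_{\delta\downarrow0}\frac{B(u)-B(T_\delta u)}\delta\ge\frac{B(u)^2}{4C_\gamma}.
\]
\end{prop}

\begin{IEEEproof}
We may assume $B(u)>0$. For $a>0$, write $e^{-a/s}\nu(ds)=\lambda\,\eta(ds)$, where
\[
\lambda=\frac{\Gamma(1+\gamma)}{\Gamma(1-\gamma)}\,a^{-\gamma},\qquad
\eta(ds)=\frac{a^\gamma}{\Gamma(\gamma)}\,s^{-1-\gamma}e^{-a/s}ds .
\]
The measure $\eta$ is a probability measure, and $\lambda$ takes every positive value as $a$ varies. Let $\sigma$ have law $\eta$ and be independent of $(\tau_t)$. Then $\E\sigma^{-k}=a^{-k}\Gamma(\gamma+k)/\Gamma(\gamma)$ for $k>0$. We claim that
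\begin{equation}\label{eq:reset}
B(P_\eta u)\le C_\gamma\lambda .
\end{equation}

The average divergence of a family of laws from a reference law is smallest when the reference is their mixture. So
\[
B_\varepsilon(P_\eta u)\le\E\,D(P_{\tau_\varepsilon}P_\eta u\|P_\eta u).
\]
The densities $P_sP_\eta u$ and $P_\eta u$ are the outputs of the channel $z\mapsto P_zu$ for the inputs $s+\sigma$ and $\sigma$. Data processing and the formula for $\eta$ therefore give
\begin{align*}
B_\varepsilon(P_\eta u)
&\le\E\Big[(1+\gamma)\log\frac{\sigma+\tau_\varepsilon}\sigma
+\frac a{\sigma+\tau_\varepsilon}-\frac a\sigma\Big]\\
&=\E\int_0^\infty\big(1-e^{-\varepsilon\xi^\gamma}\big)
\Big(\frac{1+\gamma}\xi-a\Big)e^{-\xi\sigma}d\xi .
\end{align*}
Divide by $\varepsilon$. Since $1-e^{-\varepsilon\xi^\gamma}\le\varepsilon\xi^\gamma$, dominated convergence yields
\begin{align*}
B(P_\eta u)&\le(1+\gamma)\Gamma(\gamma)\,\E\sigma^{-\gamma}-a\Gamma(1+\gamma)\,\E\sigma^{-1-\gamma}\\
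&=(1-\gamma)(1+2\gamma)\Gamma(2\gamma)a^{-\gamma}=C_\gamma\lambda .
\end{align*}
This proves \eqref{eq:reset}.

Because $\lambda\eta\le\nu$, the stable subordinator is the sum of a compound Poisson process with rate $\lambda$ and jump law $\eta$, and an independent subordinator. Condition on whether the Poisson process has jumped by time $\delta$. This gives
\[
T_\delta=e^{-\lambda\delta}P_{\eta_1}+(1-e^{-\lambda\delta})P_{\eta_2}P_\eta
\]
for some probability measures $\eta_1,\eta_2$. By convexity and monotonicity of $B$, and by \eqref{eq:reset},
\[
B(T_\delta u)\le e^{-\lambda\delta}B(u)+(1-e^{-\lambda\delta})C_\gamma\lambda .
\]
The lower limit in the statement is thus at least $\lambda(B(u)-C_\gamma\lambda)$. Take $\lambda=B(u)/(2C_\gamma)$.
\end{IEEEproof}

\subsection{Proof of concavity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:costa}]
We first check that
\[
4C_\gamma\beta_\gamma=2(1+2\gamma)\Gamma(2-\gamma)\,
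\frac{\Gamma(1+2\gamma)^2}{\Gamma(1+\gamma)^3}\le24 .
\]
Let $\psi=\Gamma'/\Gamma$. By the duplication formula, the logarithm of the last fraction has second derivative
\[
8\psi'(1+2\gamma)-3\psi'(1+\gamma)=2\psi'(\tfrac12+\gamma)-\psi'(1+\gamma)>0 .
\]
The fraction equals $1$ at $\gamma=0$ and $4$ at $\gamma=1$, so it is at most $4$. Since $\Gamma(2-\gamma)\le1$, the bound follows.

Let $F(t)=h(T_tf)$ and $b=\beta_\gamma/(m+24)$. Fix $t>0$ and put $u=T_tf$. Lemma~\ref{lem:split}, Propositions~\ref{prop:A} and~\ref{prop:B}, and the Cauchy--Schwarz inequality give
\begin{align*}
\liminf_{\delta\downarrow0}\frac{F'_+(t)-F'_+(t+\delta)}\delta
&\ge\frac{\beta_\gamma}mA(u)^2+\frac{B(u)^2}{4C_\gamma}\\
&\ge\frac{(A(u)+B(u))^2}{m/\beta_\gamma+4C_\gamma}\ \ge\ b\,F'_+(t)^2 .
\end{align*}
As $F$ is concave, the singular part of the measure $F''$ is nonpositive. Hence $F''+b(F')^2\le0$ in distributions, and $e^{bF}$ is concave on $(0,\infty)$. Since $F(0)\le F(0+)$, it is concave on $[0,\infty)$.
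\end{IEEEproof}

\subsection{Optimality on Euclidean space}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:costa} gives $\liminf nb_n(\gamma)\ge\beta_\gamma$. For the upper bound, let $f$ be the density of $\sqrt2\,Y$, where $Y$ is a standard Gaussian vector in $\R^n$ independent of $(\tau_t)$. Then $T_tf$ is the density of $X_t=\sqrt{2(1+\tau_t)}\,Y$. Put
\[
\ell(t)=\E\log(1+\tau_t)=\int_0^\infty\big(1-e^{-t\xi^\gamma}\big)e^{-\xi}\,\frac{d\xi}\xi .
\]
Conditioning on $\tau_t$ gives $h(X_t)\ge\frac n2(\log(4\pi e)+\ell(t))$.

For $\theta>0$, let $N=\lceil\theta^{-1}\log(1+\tau_t)\rceil$. This nonnegative integer variable has finite mean, so its discrete entropy $\mathsf H(N)$ is finite. It does not depend on $n$. We have $\E[|X_t|^2\mid N]\le2ne^{\theta N}$, and Gaussians maximize entropy under a second moment constraint. Thus
\[
h(X_t)\le\mathsf H(N)+h(X_t\mid N)\le\mathsf H(N)+\frac n2\big(\log(4\pi e)+\ell(t)+\theta\big).
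\]
It follows that $h(X_t)/n\to\frac12(\log(4\pi e)+\ell(t))$ for every $t\ge0$.

Let $0<\beta<\limsup nb_n(\gamma)$. A power less than one of a positive concave function is concave, so $e^{\beta h(X_t)/n}$ is concave for infinitely many $n$. Passing to the limit, $e^{\beta\ell/2}$ is concave. Since $\ell'(0)=\Gamma(\gamma)$ and $\ell''(0)=-\Gamma(2\gamma)$, this forces $\frac\beta2\Gamma(\gamma)^2\le\Gamma(2\gamma)$. That is, $\beta\le\beta_\gamma$.
\end{IEEEproof}

\section{Proofs of the theorems on groups}\label{sec:group}

\subsection{Central and bi-invariant noise}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:group}]
Let $Tf=\vartheta*f$ and $Sf=f*\vartheta$. By unimodularity,
\[
T^*g(x)=\int g(yx)\,\vartheta(dy),\qquad S^*g(x)=\int g(xz)\,\vartheta(dz).
\]
With $r=\alpha-1$, H\"older's inequality in the variable $y$ gives
\begin{align*}
T\big(f^{1-r}S^*(g^r)\big)(x)
&=\iint f(y^{-1}x)^{1-r}g(y^{-1}xz)^r\,\vartheta(dy)\vartheta(dz)\\
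&\le(Tf(x))^{1-r}\int(Tg(xz))^r\,\vartheta(dz).
\end{align*}
This is \eqref{eq:exchange}. In case (a) we have $T=S$, and Lemma~\ref{lem:criterion} applies. In case (b), let $\mathcal C$ be the class of nonnegative bi-invariant measurable functions. It is stable under $T$ and under powers. Both $\vartheta$ and its image under inversion are bi-invariant, so $T=S$ and $T^*=S^*$ on the integrable members of $\mathcal C$. Monotone convergence extends these identities to $\mathcal C$, and Lemma~\ref{lem:criterion} applies again.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sym}]
Write the space as $G/K$, where $G$ is the isometry group and $K$ is the stabilizer of $o$. This is a Gelfand pair \cite{wolf}. With a compatible normalization of Haar measure, the heat kernels lift to a convolution semigroup of bounded bi-invariant densities with the same entropies. Theorem~\ref{thm:group}(b) gives midpoint concavity in $t$, and monotonicity then gives concavity.
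\end{IEEEproof}

\subsection{General symmetric random walks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:only}]
Concavity for $\alpha=1$ is due to Kaimanovich and Vershik \cite{kv}. For $\alpha=2$, symmetry gives $\|\vartheta*f\|_2^2=\langle f,\vartheta*\vartheta*f\rangle\le\|f\|_2\|\vartheta*\vartheta*f\|_2$.

For each other order we construct $\vartheta$ with $h_\alpha(\vartheta)+h_\alpha(\vartheta^{*3})>2h_\alpha(\vartheta^{*2})$. Write $Q(f)=\sum_xf(x)^\alpha$. For $\alpha>1$ we need
\[
\mathcal R:=\frac{Q(\vartheta)\,Q(\vartheta^{*3})}{Q(\vartheta^{*2})^2}<1 .
\]
Constants $C$ below depend only on $\alpha$.

\emph{The case $1<\alpha<2$.} Let $r=\alpha-1$. Take the free product of cyclic groups $H_1,H_2$, of orders $N$ and $N^2$, and an infinite cyclic group $\langle z\rangle$. Let $e_i$ be the uniform measure on $H_i$, and write convolution as a product. Set
\[
g=\delta_ze_1e_2,\qquad\check g=e_2e_1\delta_{z^{-1}},\qquad\vartheta=\tfrac12(g+\check g).
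\]
The measures $g$ and $gg$ are uniform on $N^3$ and $N^6$ points. By convexity, $Q(\vartheta)\le N^{-3r}$. The measure $g\check g=\delta_ze_1e_2e_1\delta_{z^{-1}}$ is supported on at most $N^4$ points, so $Q(\vartheta^{*2})\ge4^{-\alpha}N^{-4r}$.

The measure $\vartheta^{*3}$ is the average of the eight words of length three in $g,\check g$. Convolution with a probability measure does not increase $Q$. So each word containing $gg$ or $\check g\check g$ has $Q\le N^{-6r}$. The two remaining words are $g\check gg=\delta_ze_1e_2e_1e_2$ and its image under inversion.

Now $e_1e_2e_1e_2$ is the law of $x_1y_1x_2y_2$, with independent uniform $x_i\in H_1$ and $y_i\in H_2$. When $y_1\ne1$ and $x_2\ne1$, the product determines all four factors. The complementary event has probability at most $2/N$, and conditionally on it the product has law $e_1e_2$. Therefore
\[
Q(\vartheta^{*3})\le C\big(N^{-6r}+N^{-\alpha}N^{-3r}\big),\qquad
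\mathcal R\le C\big(N^{-r}+N^{r-1}\big).
\]
Since $0<r<1$, we have $\mathcal R\to0$ as $N\to\infty$.

\emph{The case $\alpha>2$.} Let $\vartheta$ be uniform on the standard basis of $(\Z/2\Z)^N$. Then $Q(\vartheta)=N^{1-\alpha}$ and $Q(\vartheta^{*2})\ge\vartheta^{*2}(0)^\alpha=N^{-\alpha}$. The measure $\vartheta^{*3}$ gives mass at most $3/N^2$ to each basis vector. Its other atoms have Hamming weight three and mass $6/N^3$. Hence
\[
\mathcal R\le C\big(N^{2-\alpha}+N^{4-2\alpha}\big)\to0 .
\]

\emph{The case $0<\alpha<1$.} We adapt Ruzsa's sumset example of a box together with three long axes \cite{ruzsa}. In $(\Z/N^2\Z)^3$, let $\vartheta$ be the average of the uniform measures on four subgroups: the three coordinate axes and $(N\Z/N^2\Z)^3$. The last has $N^3$ elements, so $h_\alpha(\vartheta)\ge3\log N-C$. The sum of any two of them has at most $N^4$ elements, so $h_\alpha(\vartheta^{*2})\le4\log N+C$. The three axes sum to the whole group, so $h_\alpha(\vartheta^{*3})\ge6\log N-C$. Concavity fails for large $N$.
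\end{IEEEproof}

\appendix[Heat-flow estimates for heavy-tailed data]

Under $Ric_{m,n}(L)\ge0$, the space $(M,d,\mu)$ satisfies $RCD^*(0,m)$ \cite{eks}. We quote three facts. Here $W_2$ is the quadratic Wasserstein distance.
\begin{enumerate}
\item[(i)] Balls centered at $o$ of radius $R\ge1$ have measure at most $CR^m$ (the Bishop--Gromov inequality; see \cite{eks}).
\item[(ii)] For probability measures $\varrho,\varrho'$ with finite second moment and $s,t\ge0$ \cite{eks,bgl2},
\[
W_2^2(P_s\varrho,P_t\varrho')\le W_2^2(\varrho,\varrho')+2m(\sqrt t-\sqrt s)^2 .
\]
\item[(iii)] If $f$ has finite second moment and finite entropy, then $s\mapsto h(P_sf)$ is locally absolutely continuous. For a.e.\ $s$, its derivative is the square of the $W_2$-speed of $s\mapsto(P_sf)\mu$ \cite{ags}.
\end{enumerate}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:heat}]
(a) Put $V=\log(1+d(o,\cdot))$. By (i), $\pi=e^{-c_0-(m+1)V}$ is a density for a suitable constant $c_0$. Every density $u$ with $\int Vu\,d\mu<\infty$ satisfies
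\begin{equation}\label{eq:ref}
h(u)=c_0+(m+1)\int Vu\,d\mu-D(u\|\pi).
\end{equation}
Fact (ii) with $\varrho=\varrho'=\delta_x$ gives $\int d(x,y)^2P_s(x,dy)\le2ms$. Hence $P_sV\le V+\log(1+\sqrt{2ms})$. Also $h(P_\eta u)\ge h(u)$ by Jensen's inequality. In particular, for $u\in\cD$,
\begin{equation}\label{eq:bounds}
h(u)\le h(P_su)\le c_0+(m+1)\Big(\int Vu\,d\mu+\log(1+\sqrt{2ms})\Big).
\end{equation}
These bounds show that $P_\eta f\in\cD$ and that $a\mapsto h(P_af)$ is $\eta$-integrable. Identity \eqref{eq:comp} follows from \eqref{eq:ref} and the chain rule
\[
\int D(P_af\|\pi)\,\eta(da)=D(P_\eta f\|\pi)+\int D(P_af\|P_\eta f)\,\eta(da).
\]

(b) Monotonicity follows from \eqref{eq:bounds}. Suppose first that $f$ has finite second moment. We differentiate (ii), as Kuwada and Li do in \cite{kl}. Apply (ii) to $(P_sf)\mu$ and $(P_{s+\delta}f)\mu$, with times $a$ and $a+\theta\delta$, where $\theta\ge0$. Divide by $\delta^2$ and let $\delta\downarrow0$. By (iii), whenever $s$ and $s+a$ lie outside a fixed null set,
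\[
(1+\theta)^2H'(s+a)\le H'(s)+\frac{m\theta^2}{2a}.
\]
The choice $\theta=2aH'(s)/m$ gives $H'(s+a)\le\Phi_a(H'(s))\le H'(s)$. So $H$ is concave, and \eqref{eq:riccati} holds for all $s,a>0$ by right continuity of $I$.

For general $f\in\cD$ with unbounded support, write $f=(1-\varepsilon)f_R+\varepsilon f^R$. Here $f_R$ and $f^R$ are the conditional densities on $\{d(o,\cdot)\le R\}$ and on its complement, and $\varepsilon\to0$ as $R\to\infty$. The entropy bounds for a two-point mixture give
\[
0\le h(P_sf)-(1-\varepsilon)h(P_sf_R)-\varepsilon h(P_sf^R)
\le-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon).
\]
Since $f\in\cD$, both $\varepsilon h(f^R)$ and $\varepsilon\int Vf^Rd\mu$ tend to $0$. By \eqref{eq:bounds}, so does $\varepsilon h(P_sf^R)$. Thus $h(P_sf_R)\to H(s)$ for every $s\ge0$, and $H$ is concave. The derivatives of these concave functions converge wherever $H$ is differentiable. Hence \eqref{eq:riccati} passes to the limit, first at such points and then everywhere by right continuity.
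\end{IEEEproof}

\end{document}
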